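# ESTIMATION OF A SMOOTHNESS PARAMETER FOR ALMOST EVERY BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meller and Jarzębkowska estimate the Besov smoothness parameter $s^*$ of a density $f\in L^2(\mathbb R)$ from one level of a spline multiresolution analysis of degree $p$, assuming $0<s^*<p+1/2$. We ask for which such densities the estimator is consistent along the bandwidths $c2^{-k}$ with a typical $c>0$. Suppose that the origin of the grid avoids a certain set of Hausdorff dimension zero determined by $f$; it suffices that $f$ vanish near the origin. We prove that the estimator is then either consistent for no $c$, or strongly consistent for almost every $c$. The second case occurs exactly when
$$\int_{|\xi|>T}|\hat f(\xi)|^2\,d\xi=T^{-2s^*+o(1)},\qquad T\to\infty .$$
The proof rests on a lower bound for a single spline wavelet level at most bandwidths, which we obtain in $L^q$ for $1\le q\le\infty$. For $p\ge1$, examples show that the exceptional $c$ may form a residual set, that the condition on the origin cannot be dropped, and that a random translation of the grid cannot replace the dilation.

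2020 *Mathematics Subject Classification*: 41A15, 42C40, 62G05.
*Key words and phrases*: smoothness parameter, spline wavelets, modulus of smoothness, consistency, sublevel sets.

## 1. Introduction

**Definition 1.1.** Let $p\ge0$ be an integer, $r=p+1$ and $1\le q\le\infty$. For a real function $f\in L^q(\mathbb R)$, assumed continuous if $q=\infty$, put
$$s_q^*(f)=\sup\{s>0:f\in B^s_{q,\infty}(\mathbb R)\},\qquad \omega(h)=\sup_{0<\tau\le h}\|\Delta_\tau^rf\|_q ,$$
where $\Delta^r_\tau$ is the $r$th forward difference. If $0<s_q^*(f)<r$, then
$$s_q^*(f)=\liminf_{h\to0}\log_h\omega(h).\tag{1.1}$$
We say that $f$ has *exact smoothness* in $L^q$ if this lower limit is a limit.

We write $s^*=s_2^*$ and $\log_h0=\infty$. Exactness involves neither a basis nor a grid. In $L^2$ it can be read from the Fourier transform, in a form which does not involve $p$.

**Proposition 1.2.** *Let $f\in L^2(\mathbb R)$ and $0<s^*(f)<r$. Then $f$ has exact smoothness in $L^2$ if and only if*
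$$\int_{|\xi|>T}|\hat f(\xi)|^2\,d\xi=T^{-2s^*(f)+o(1)},\qquad T\to\infty.\tag{1.2}$$

Let $P_h$ be the orthogonal projection onto the square integrable splines of degree $p$ with simple knots $h\mathbb Z$, and let
$$Q_h=P_{h/2}-P_h .$$
The cases $p=0$ and $p=1$ correspond to the Haar and Franklin–Strömberg wavelets. The kernel $K_h(x,y)=h^{-1}K_1(x/h,y/h)$ of $P_h$ decays exponentially off the diagonal and reproduces polynomials of degree $p$. Hence $Q_h$ acts on every $L^q$ and satisfies the standard Jackson inequality
$$\|Q_hf\|_q\le C\omega(h).\tag{1.3}$$

Given independent observations $X_1,X_2,\dots$ with density $f$, the estimator of [MJ] is
$$\hat s(h)=\log_h\|f_{h/2}-f_h\|_2,\qquad f_h(x)=\frac1{n(h)}\sum_{i=1}^{n(h)}K_h(x,X_i),\qquad n(h)\asymp h^{-2(p+1)}.\tag{1.4}$$
It extends the histogram estimator of [DKW]. By [MJ, Theorem 2.2], if $0<s^*(f)<p+1/2$, then $\hat s(h_k)\to s^*(f)$ almost surely along a suitable sequence $h_k$. That sequence depends on the unknown $f$. For piecewise constant densities and $p=1$ the dependence is removed in [MJ, Corollary 2.7], and an extension to higher degrees is indicated there with the help of numerical computations.

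For compactly supported wavelets and $h=2^{-k}$, Ćmiel and Dziedziul [CD] identified the lower limit of the analogous estimator. Under a nonvanishing assumption on the wavelet they proved consistency for piecewise smooth densities; see also [CDW]. These consistency proofs find one large coefficient next to an isolated singularity.

For general functions a single level may vanish, so lower bounds are normally formulated with many levels at once. This is so in the self-similarity conditions of adaptive inference [GN], [B], [NS]. It is also so in the formula of Clausel and Nicolay for $\limsup\log_h\omega(h)$ when $q=\infty$ [CN, Corollary 4]. They point out that one dyadic level does not give this quantity [CN, Remark 3].

In [MJ] the bandwidth is a continuous parameter. This suggests a question which we have not found in the literature:

*For which densities does $\hat s(c2^{-k})$ converge to $s^*(f)$ for almost every $c>0$?*

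Choosing $c$ amounts to choosing the unit in which the data are measured. We show that, once the origin avoids a set of dimension zero, the only requirement is exact smoothness. No structure is imposed on the singularities of $f$.

## 2. Main results

The proofs are collected in Section 5. All the grids $h\mathbb Z$ contain the origin, so that point needs separate attention.

**Definition 2.1.** Let $0<s_q^*(f)<r$. For $b\in\mathbb R$ put
$$\omega^b(h)=\sup_{0<\tau\le h}\|\Delta^r_\tau f\|_{L^q(|x-b|\ge\sqrt h)} .$$
We call $b$ a *concentration point* of $f$ in $L^q$ if $\liminf_{h\to0}\omega^b(h)/\omega(h)=0$.

Clearly $b$ is not a concentration point if $f$ vanishes near $b$.

**Proposition 2.2.** *The concentration points of $f$ form a set of Hausdorff dimension zero.*

**Theorem 2.3.** *Let $p\ge0$, $1\le q\le\infty$, $f\in L^q(\mathbb R)$ and $0<s_q^*(f)<p+1$. Suppose that $0$ is not a concentration point of $f$. Consider the relation*
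$$\lim_{k\to\infty}\log_{c2^{-k}}\|Q_{c2^{-k}}f\|_q=s_q^*(f).\tag{2.1}$$
*The following are equivalent:*

(i) *$f$ has exact smoothness in $L^q$;*

(ii) *(2.1) holds for some $c>0$;*

(iii) *(2.1) holds for almost every $c>0$.*

*The implication* (ii)$\Rightarrow$(i) *needs no assumption on the origin.*

For the estimator this gives the following answer.

**Theorem 2.4.** *Let $f\in L^2(\mathbb R)$ be a density with $0<s^*(f)<p+1/2$.*

(a) *If (1.2) fails, there is no $c>0$ for which $\hat s(c2^{-k})\to s^*(f)$ in probability.*

(b) *If (1.2) holds and $0$ is not a concentration point of $f$ in $L^2$, then for almost every $c>0$,*
$$\lim_{k\to\infty}\hat s(c2^{-k})=s^*(f)\quad a.s.$$

If the origin is also chosen at random, no side condition remains. Let $\hat s_b$ be the estimator (1.4) computed from the observations $X_i-b$.

**Corollary 2.5.** *Let $f\in L^2(\mathbb R)$ be a density with $0<s^*(f)<p+1/2$. If (1.2) holds, then $\hat s_b(c2^{-k})$ is strongly consistent for almost every $(b,c)\in\mathbb R\times(0,\infty)$. Otherwise it is consistent for no $(b,c)$.*

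A lower bound for the mean of $\|Q_hf\|_q$ over an octave would not suffice for these results. The proportion of bad bandwidths has to be summable over the octaves. The next theorem provides this.

**Theorem 2.6.** *For $s>0$ there are $A,C>0$, depending only on $p,q,s$, with the following property. Let $f\in L^q(\mathbb R)$, let $0<h<1$, and let $\Lambda$ be an integer with $2\le\Lambda\le h^{-1/(2A)}$. If*
$$\Lambda^{-1}u^s\le\omega^0(u)\le\omega(u)\le\Lambda u^s\qquad\text{for }h^{3/2}\le u\le h^{1/2},\tag{2.2}$$
*then*
$$\big|\{t\in[1,2]:\|Q_{2th}f\|_q\le\Lambda^{-A}h^s\}\big|\le C/\Lambda .$$

We now state the two facts behind it. Let $N_{2r}$ be the cardinal B-spline of degree $2r-1$ supported on $[0,2r]$, and set
$$\Pi(z)=\sum_{i=0}^{2r-2}N_{2r}(i+1)z^i,\qquad a(z)=\sum_{i=0}^{4r-2}a_iz^i=(1-z)^{2r}\Pi(-z).$$
For a function $G$ with $G^{(r)}=f$, put
$$F(x,t)=\sum_ia_iG(x+it).\tag{2.3}$$
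Up to normalisation, the numbers $F(2kt,t)$, $k\in\mathbb Z$, are the spline wavelet coefficients of $f$ at the level $Q_{2t}$. Their vanishing imposes only one equation for every two nodes $jt$, which is why a level can miss $f$. The gradient of $F$ gives two equations for every two nodes, and this system can be inverted.

**Lemma 2.7.** *There are $C>0$ and $0<\theta<1$, depending only on $p$, such that the following holds. Let $(y_j)_{j\in\mathbb Z}$ be a sequence whose differences $v_j=\Delta^{2p+1}y_j$ are bounded, and let*
$$Y_k=\Big(\sum_ia_iy_{2k+i},\ \sum_ii\,a_iy_{2k+i}\Big).$$
*Then $|v_j|\le C\sum_k\theta^{|j-2k|}|Y_k|$ for all $j$.*

Far from the origin, a small change of $t$ acts on the grid almost as a translation. The lines $x=2kt$ are therefore closely spaced there. We use this to pass from smallness of $F$ to smallness of its whole gradient, on an arbitrary measurable set of bandwidths. This step is a quantitative form of the classical fact that a gradient vanishes almost everywhere on a level set. Sublevel sets of sums resembling (2.3) have been studied by Christ [Ch]; we do not use his results.

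Put $\nu=q$ if $q<\infty$, and $\nu=1$ if $q=\infty$.

**Proposition 2.8.** *Let $f\in L^q(\mathbb R)$, let $L$, $1/\gamma$, $1/\rho$ be positive integers, and put $R=(\gamma\rho)^{-1}+14rL$. Suppose that $\|Q_{2t}f\|_q\le\varepsilon$ for all $t$ in a measurable set $E\subset[1,2]$. Then*
$$|E|^{1/\nu}\sup_{0<\tau\le L}\|\Delta_\tau^rf\|_{L^q(|x|\ge R)}\le C\omega(1)+CL^{r+1}\delta,\tag{2.4}$$
*where $C$ depends only on $p,q$, and*
$$\delta=\gamma^{1/\nu}\omega(1)+\frac{\rho\,\omega(1)+\omega(\rho)}{\gamma}+\frac{\varepsilon}{\gamma\rho}.$$

## 3. Extensions

The bandwidth may tend to zero continuously, provided that a small set is omitted. A two-sided power bound on $\omega$ also gives a rate.

**Theorem 3.1.** *Under the assumptions of Theorem 2.3, let $f$ have exact smoothness $s=s_q^*(f)$. Then there is a set $\mathcal E\subset(0,1)$ with $\int_{\mathcal E}dh/h<\infty$ such that*
$$\lim_{h\to0,\ h\notin\mathcal E}\log_h\|Q_hf\|_q=s .$$
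*If moreover $\omega(h)\asymp h^s$ as $h\to0$, then for almost every $c>0$,*
$$\log_{c2^{-k}}\|Q_{c2^{-k}}f\|_q=s+O\Big(\frac{\log k}k\Big).\tag{3.1}$$

**Corollary 3.2.** *In Theorem 2.4(b), suppose that $\omega(h)\asymp h^{s^*(f)}$ for $q=2$. Then for almost every $c>0$,*
$$\hat s(c2^{-k})=s^*(f)+O\Big(\frac{\log k}{k}\Big)\quad a.s.$$

The order in (3.1) cannot be improved in general. Take $p=0$, $q=2$ and $f=\mathbb 1_{[1,2]}$. Then $\omega(h)\asymp h^{1/2}$ and $\|Q_hf\|_2\le Ch^{1/2}\operatorname{dist}(1/h,\mathbb Z)$. The second Borel–Cantelli lemma, applied to disjoint blocks of binary digits of $1/c$, shows that for almost every $c$ we have $\operatorname{dist}(2^k/c,\mathbb Z)\le k^{-1/2}$ infinitely often.

## 4. Examples

The first result shows what cannot be changed in Theorems 2.3 and 2.4.

**Theorem 4.1.** *Let $p\ge1$ and $q=2$. For each of the statements below there is a bounded, compactly supported density $f$ which satisfies it, is $C^\infty$ except at one point, and has $\omega(h)\asymp h^{1/2}$. The statements concern the inequality*
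$$\limsup_{k\to\infty}\log_{c2^{-k}}\|Q_{c2^{-k}}[f(\cdot+b)]\|_2\ge1.\tag{4.1}$$

(a) *The density vanishes near $0$, and (4.1) holds with $b=0$ for a residual set of $c>0$ containing $1$.*

(b) *(4.1) holds with $b=0$ for every $c>0$.*

(c) *(4.1) holds with $c=1$ for almost every $b$.*

*Whenever (4.1) holds for such a density, $\hat s_b(c2^{-k})$ is inconsistent.*

Thus the exceptional bandwidths may be typical in the sense of category, and the assumption on the origin cannot be dropped. Nor can a single random translation of the dyadic grid replace the dilation.

**Example 4.2.** Let $0<s<p+1/2$ and $\lambda_j=2^{j^2}$. Let $\varphi$ be a Schwartz density whose Fourier transform is supported in $[-1/2,1/2]$. For small $\epsilon>0$,
$$f(x)=\varphi(x)\Big(1+\epsilon\sum_{j\ge1}\lambda_j^{-s}\cos\lambda_jx\Big)$$
is a density. For $\lambda_{j-1}+1\le T\le\lambda_j-1$ the integral in (1.2) is of order $\lambda_j^{-2s}$. Since $\log\lambda_j/\log\lambda_{j-1}\to1$, we have $s^*(f)=s$ and (1.2) holds. By Corollary 2.5, the spline estimator is strongly consistent for almost every $(b,c)$.

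For the Meyer wavelet, $Q_h$ annihilates every function whose spectrum avoids $2\pi/3\le|h\xi|\le8\pi/3$. In that case $Q_{c2^{-k}}[f(\cdot+b)]=0$ infinitely often, for every $(b,c)$. Hence Theorem 2.3 does not extend to all regular multiresolution analyses. We do not know whether it holds for the Daubechies wavelets.

## 5. Proofs

### 5.1. Preliminaries

Let $e(I)$ be the distance in $L^q(I)$ from $f$ to the polynomials of degree at most $p$. We use $\omega(nh)\le n^r\omega(h)$ and the decomposition $f=f_0+f_1$ with $\|f_0\|_q+h^r\|f_1^{(r)}\|_q\le C\omega(h)$; see [DL, Chapters 2 and 6]. By Taylor's formula,
$$e(I)\le\|f_0\|_{L^q(I)}+|I|^r\|f_1^{(r)}\|_{L^q(I)}.$$
Consequently, if a family of intervals of length at most $h$ covers each point at most $M$ times, then
$$\|(e(I))_I\|_{\ell^q}\le CM^{1/q}\omega(h).\tag{5.1}$$

We need two classical facts about splines; see [CW] and [C, Chapter 6].

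1. The zeros of the Euler–Frobenius polynomial $\Pi$ are negative and different from $-1$. Thus all zeros of $a$ are positive, and $1$ has multiplicity exactly $2r$.
2. Let $w=\sum_{i=0}^{2r-2}(-1)^iN_{2r}(i+1)N_{2r}(\cdot-i)$ and $\psi=w^{(r)}$. The function $\psi$, a dilate of the Chui–Wang wavelet, is bounded and supported on $[0,4r-2]$. Its translates $\psi(\cdot-2k)$ form a Riesz basis of the range of $Q_2$ in $L^2$.

Since $w^{(2r)}=\sum_ia_i\delta_i$, where $\delta_i$ is the unit mass at $i$, integration by parts gives
$$F(x,t)=(-t)^r\int f(x+ty)\psi(y)\,dy.\tag{5.2}$$
The kernel of $Q_{2t}$ is symmetric, and $Q_{2t}$ fixes $\psi(\cdot/t-2k)$. For $x=2kt$ we may therefore replace $f$ by $Q_{2t}f$ in (5.2). Hölder's inequality yields
$$\|(F(2kt,t))_k\|_{\ell^q}\le C\|Q_{2t}f\|_q,\qquad 1\le t\le2.\tag{5.3}$$

Finally, let $T\subset[1,2]$ be an interval, and let $\Phi\ge0$ be a Borel function vanishing on $\{|x|<1/|T|\}$. Then
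$$\int_T\sum_{j\in\mathbb Z}\Phi(jt)\,dt=\int\Phi(x)\sum_{j\ne0:\ x/j\in T}\frac1{|j|}\,dx\le4|T|\int\Phi .\tag{5.4}$$
Indeed, the inner sum has at most $|x||T|+1\le2|x||T|$ terms, each at most $2/|x|$.

### 5.2. Proofs of Propositions 1.2 and 2.2

Let $s=s^*(f)$ and $\mathcal T(h)^2=\int_{|\xi|>1/h}|\hat f|^2$. Averaging Plancherel's formula for $\|\Delta_\tau^rf\|_2^2$ over $0<\tau\le h$ gives $\mathcal T(h)\le C\omega(h)$. With (1.1), this shows that (1.2) implies exactness.

Conversely, splitting Plancherel's formula at $|\xi|=1/h$ gives, for $L\ge1$,
$$\omega(h/L)\le C\mathcal T(h)+CL^{-r}\omega(h).$$
Assume exactness and take $L=h^{-\eta}$ with $\eta>0$. The left side is $h^{s+s\eta+o(1)}$. The last term is $h^{s+r\eta+o(1)}$, which is negligible because $s<r$. Hence $\mathcal T(h)\ge h^{s+s\eta+o(1)}$ for every $\eta>0$, and (1.2) follows. ∎

For Proposition 2.2, choose $0<\tau_j\le2^{-j}$ with $\|\Delta^r_{\tau_j}f\|_q\ge\omega(2^{-j})/2$, and put $d_j=2^{(1-j)/2}$. Let $B_j$ be the set of $b$ for which
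$$\|\Delta_{\tau_j}^rf\|_{L^q(|x-b|\ge d_j)}<\tfrac12\|\Delta^r_{\tau_j}f\|_q .$$
By the triangle inequality, two sets $\{|x-b|\ge d_j\}$ with $b\in B_j$ cannot cover $\mathbb R$. So $B_j$ has diameter at most $2d_j$.

If $b\notin B_j$ and $2^{-j}\le h\le2^{1-j}$, then
$$\omega^b(h)\ge\omega(2^{-j})/4\ge2^{-r-2}\omega(h).$$
Every concentration point therefore lies in infinitely many $B_j$. Since $\sum_jd_j^\alpha<\infty$ for every $\alpha>0$, the assertion follows. ∎

### 5.3. Proof of Lemma 2.7

As $2p+1=2r-1$, there are polynomials $\alpha,\beta$ with
$$a(z)=(z-1)^{2p+1}\alpha(z),\qquad za'(z)=(z-1)^{2p+1}\beta(z).$$
Write $\alpha(z)=\alpha_e(z^2)+z\alpha_o(z^2)$, and similarly for $\beta$. Let $\mathsf T$ be the forward shift of sequences, and put $v^e_k=v_{2k}$, $v^o_k=v_{2k+1}$. Then
$$Y=\mathsf M(\mathsf T)\begin{pmatrix}v^e\\v^o\end{pmatrix},\qquad \mathsf M=\begin{pmatrix}\alpha_e&\alpha_o\\ \beta_e&\beta_o\end{pmatrix},$$
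and
$$-2z\det\mathsf M(z^2)=\alpha(z)\beta(-z)-\alpha(-z)\beta(z)=:W(z).$$

We claim that $W$ has no zero on the unit circle. We have $\alpha(1)=0$, $\beta(1)\ne0$ and $\alpha(-1)\ne0$, so $W(\pm1)\ne0$.

Now let $|z|=1$, $z\ne\pm1$. Then $\alpha(\pm z)\ne0$. Summing over the zeros $\zeta$ of $a$ with multiplicity, we get
$$\operatorname{Im}\frac{\beta(z)}{\alpha(z)}=\operatorname{Im}\sum_\zeta\frac z{z-\zeta}=-\operatorname{Im}z\,\sum_\zeta\frac{\zeta}{|z-\zeta|^2}.$$
All $\zeta$ are positive. The imaginary parts of $\beta/\alpha$ at $z$ and at $-z$ are therefore nonzero and of opposite signs, and $W(z)\ne0$.

It follows that $\mathsf M^{-1}$ is holomorphic in an annulus around the unit circle, so its Laurent coefficients decay exponentially. The corresponding convolution is a left inverse of $\mathsf M(\mathsf T)$ on bounded sequences. This gives the stated estimate. ∎

### 5.4. Proof of Proposition 2.8

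Constants in this subsection depend only on $p$ and $q$. Put $g=G'$. If $p=0$ and $q<\infty$, then $g=f$, and we fix a Borel representative with $g(0)=\frac12\int_{-1}^1f$. In the other cases $g$ is continuous. We set
$$\nabla F(x,t)=\sum_ia_i\,g(x+it)\,(1,i).$$

For $n\in\mathbb Z$ let
$$U_n=[n,n+1)\times[1,2],\qquad I_n=(n-8r,n+8r),\qquad e_n=e(I_n).$$
By (5.1), $\|(e_n)\|_{\ell^q}\le C\omega(1)$. If $(x,t)\in U_n$, then all the points $x+it$, $0\le i\le4r-2$, lie in $I_n$.

Subtract from $G$ a polynomial of degree at most $2r-1$ to obtain $G_n$ with
$$\|G_n^{(r)}\|_{L^q(I_n)}=e_n,\qquad G_n^{(j)}(n)=0\quad(0\le j<r).$$
Then $|G_n^{(j)}|\le Ce_n$ on $I_n$ for $j<r$. Let $g_n$ be $g$ minus the derivative of that polynomial. Since $(1-z)^{2r}$ divides $a$, neither $F$ nor $\nabla F$ changes when $G,g$ are replaced by $G_n,g_n$.

Define a measure $\mu$ on $\mathbb R\times[1,2]$ and numbers $D_n$ by
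$$\int\Phi\,d\mu=\int_E\sum_k\Phi(2kt,t)\,dt,\qquad D_n=\Big(\int_{U_n}|\nabla F|^\nu\,d\mu\Big)^{1/\nu}.$$

**Lemma 5.1.** *With $R_0=(\gamma\rho)^{-1}+8r$, we have $\|(D_n)_{|n|\ge R_0}\|_{\ell^q}\le C\delta$.*

*Proof.* Fix $|n|\ge R_0$, so that $I_n\subset\{|x|\ge(\gamma\rho)^{-1}\}$. Let $S\subset U_n$ be a square with sides parallel to the axes and of length $\sigma\ge\gamma\rho$. The set $J_i=J_i(S)=\{x+it:(x,t)\in S\}$ is a subinterval of $I_n$ of length $(1+i)\sigma$. By (5.4), for $\Phi\ge0$,
$$\int_S\Phi(x+it)\,d\mu\le4\sigma\int_{J_i}\Phi,\qquad\text{and in particular}\quad\mu(S)\le4\sigma^2.\tag{5.5}$$

Divide $U_n$ into squares of side $\rho$, and let $S$ be one of them. Let $\lambda_i$ be the affine function which agrees with $G_n$ at the ends of $J_i$. Its slope $\bar g_i$ is the mean of $g_n$ on $J_i$. The affine function
$$\lambda(x,t)=\sum_ia_i\lambda_i(x+it)$$
has gradient $V=\sum_ia_i\bar g_i(1,i)$. Put
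$$M_S=\rho\sum_i\int_{J_i}|g_n|^\nu,\qquad O_S=\rho\sum_i\int_{J_i}|g_n-\bar g_i|^\nu .$$
We have $\int_{J_i}|G_n-\lambda_i|^\nu\le|J_i|^\nu\int_{J_i}|g_n-\bar g_i|^\nu$. Hence (5.5) and Jensen's inequality give
$$\int_S|F-\lambda|^\nu d\mu\le C\rho^\nu O_S,\qquad\int_S|\nabla F-V|^\nu d\mu\le CO_S,\qquad\rho^2|V|^\nu\le CM_S.\tag{5.6}$$

The set $\{|\lambda|<\gamma\rho|V|\}$ is empty or is a strip of width $2\gamma\rho$. Divide $S$ into squares of side $\gamma\rho$. The strip meets at most $C/\gamma$ of them, so by (5.5) its part in $S$ has $\mu$-measure at most $C\gamma\rho^2$. Outside the strip, $|V|\le|\lambda|/(\gamma\rho)$. Therefore
$$|V|^\nu\mu(S)\le C\gamma\rho^2|V|^\nu+(\gamma\rho)^{-\nu}\int_S|\lambda|^\nu d\mu .$$
Combining this with (5.6) and summing over $S\subset U_n$, we obtain
$$D_n^\nu\le C\Big(\gamma\sum_SM_S+\gamma^{-\nu}\sum_SO_S+(\gamma\rho)^{-\nu}\int_{U_n}|F|^\nu d\mu\Big).\tag{5.7}$$

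It remains to estimate the three terms. For fixed $i$, the intervals $J_i(S)$ coming from one horizontal row of squares have bounded overlap, and there are $1/\rho$ rows. Thus they cover each point at most $C/\rho$ times, even when all $n$ are taken together. In particular,
$$\sum_{S\subset U_n}M_S\le C\int_{I_n}|g_n|^\nu\le Ce_n^\nu .$$

For the second term there are three cases.

- If $p\ge1$, Poincaré's inequality on each $J_i$ gives $\sum_{S\subset U_n}O_S\le C\rho^\nu\int_{I_n}|G_n''|^\nu\le C\rho^\nu e_n^\nu$.
- If $p=0$ and $q<\infty$, then $O_S\le C\rho\sum_ie(J_i)^q$. By (5.1), the sum over all $n$ and all $S$ is at most $C\omega(\rho)^q$.
- If $p=0$ and $q=\infty$, then $O_S\le C\rho^2\omega(\rho)$, so $\sum_{S\subset U_n}O_S\le C\omega(\rho)$.

For the third term we use (5.3). If $q<\infty$, it gives $\int|F|^qd\mu\le C\varepsilon^q$. If $q=\infty$, it gives $\int_{U_n}|F|\,d\mu\le C\varepsilon$, because $\mu(U_n)\le1$.

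Summing (5.7) over $n$, or taking the supremum when $q=\infty$, proves the lemma. ∎

We now recover $f$ from the gradient. Fix $t\in[1,2]$ and put
$$y_j=g(jt),\qquad v_j=\Delta^{2p+1}y_j,\qquad Y_k=\nabla F(2kt,t).$$
These are related as in Lemma 2.7. Let
$$d_n(t)=\sum_{j:\ jt\in I_n}|g_n(jt)|,\qquad d(t)=\|(d_n(t))_n\|_{\ell^q}.$$
Then
$$\int_1^2d(t)^q\,dt\le C\omega(1)^q\quad(q<\infty),\qquad \sup_t d(t)\le C\omega(1)\quad(q=\infty).\tag{5.8}$$
Unless $p=0$ and $q<\infty$, this follows from $|g_n|\le Ce_n$ on $I_n$. In the remaining case the terms $j\ne0$ are handled by (5.4) with $T=[1,2]$. The term $j=0$ occurs only if $(-1,1)\subset I_n$, and then it is at most $Ce_n$ by our choice of $g(0)$.

Both $v_j$ and $Y_k$ may be computed from the appropriate $g_n$ instead of $g$. Hence
$$\|v\|_{\ell^q}+\|Y\|_{\ell^q}\le Cd(t).$$
So for almost every $t$, Lemma 2.7 applies and gives
$$|v_j|\le C\sum_{|2k-j|\le L}|Y_k|+z_j,\qquad z_j\ge0,\quad\|z\|_{\ell^q}\le C\theta^Ld(t).\tag{5.9}$$

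Let $\ell_j$ be the polynomial of degree at most $2p$ which interpolates $g$ at $jt,\dots,(j+2p)t$. Then
$$\ell_{j+1}(x)-\ell_j(x)=\frac{v_j}{(2p)!}\prod_{i=1}^{2p}\Big(\frac xt-j-i\Big).$$
Fix a smooth function $\chi$ equal to $0$ near $0$ and to $1$ near $1$. Define
$$\Gamma_tg(x)=\ell_j(x)+\chi(x/t-j)\big(\ell_{j+1}(x)-\ell_j(x)\big),\qquad jt\le x\le(j+1)t .$$
This function is smooth on $\mathbb R$. Put $u_t=(\Gamma_tg)^{(p)}$. Since $p+r=2p+1$,
$$|u_t^{(r)}|\le C|v_j|\quad\text{on }[jt,(j+1)t].\tag{5.10}$$

The operator $\Gamma_t$ reproduces polynomials of degree $2p$, and on $[n,n+1]$ it uses only nodes in $I_n$. On that interval we therefore have $f-u_t=G_n^{(r)}-(\Gamma_tg_n)^{(p)}$, and the last term is bounded by $Cd_n(t)$. Thus
$$\|f-u_t\|_q\le C(\omega(1)+d(t)).\tag{5.11}$$

Let $0<\tau\le L$. We have $|\Delta_\tau^ru_t(x)|\le L^r\sup_{[x,x+rL]}|u_t^{(r)}|$. By (5.9) and (5.10),
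$$|\Delta^r_\tau f(x)|\le CL^r\sum_{|2kt-x|\le5rL}|\nabla F(2kt,t)|+\mathcal R_t(x),\tag{5.12}$$
where
$$\mathcal R_t(x)=|\Delta_\tau^r(f-u_t)(x)|+CL^r\sum_{|jt-x|\le3rL}z_j .$$
As $L^{r+1}\theta^L$ is bounded, (5.9) and (5.11) give $\|\mathcal R_t\|_q\le C(\omega(1)+d(t))$.

The left side of (5.12) does not depend on $t$. For each $t$, the cell $U_n$ contains at most one of the points $(2kt,t)$. Taking norms in $L^\nu(E,dt)$, we get
$$|E|^{1/\nu}|\Delta_\tau^rf(x)|\le CL^r\sum_{|n-x|\le6rL}D_n+\Big(\int_E\mathcal R_t(x)^\nu\,dt\Big)^{1/\nu}.$$
If $|x|\ge R$, every $n$ in the sum satisfies $|n|\ge R_0$. Now take norms in $L^q(|x|\ge R)$. By Lemma 5.1, the first term contributes at most $CL^{r+1}\delta$. By (5.8), and Fubini's theorem when $q<\infty$, the second contributes at most $C\omega(1)$. This is (2.4). ∎

### 5.5. Proof of Theorem 2.6

Fix an integer $l\ge\max(\nu,3/s)$, and put
$$L=\Lambda^l,\qquad\gamma=L^{-(r+1)l},\qquad\rho=(\gamma L^{-r-1})^l .$$
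Then
$$L^s\ge\Lambda^3,\qquad L^{r+1}\gamma^{1/\nu}\le1,\qquad L^{r+1}\gamma^{-1}\max(\rho,\rho^s)\le1.\tag{5.13}$$
All three parameters are fixed powers of $\Lambda$. We can therefore choose $A$ so that
$$15rL^{r+1}(\gamma\rho)^{-1}\le\Lambda^A\qquad\text{for every }\Lambda\ge2 .$$
In particular $L$, $1/\rho$ and $R$ are at most $\Lambda^A\le h^{-1/2}$.

Let $E$ be the set in the statement. Apply Proposition 2.8 to the function $h^{1/q-s}f(h\,\cdot)$, with $\varepsilon=\Lambda^{-A}$. By (2.2), the modulus of this function is at most $\Lambda$ at $1$, and at most $\Lambda\rho^s$ at $\rho$. By (5.13) and the choice of $A$, the right side of (2.4) is at most $C\Lambda$.

On the other hand $Rh\le\sqrt h\le\sqrt{Lh}$. So the supremum on the left of (2.4) is at least
$$h^{-s}\omega^0(Lh)\ge L^s/\Lambda\ge\Lambda^2 ,$$
where $\omega^0$ refers to the original $f$. Hence $|E|^{1/\nu}\le C/\Lambda$, and $|E|\le|E|^{1/\nu}$. ∎

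### 5.6. Proofs of Theorems 2.3 and 3.1

Let $s=s_q^*(f)$. The implication (iii)$\Rightarrow$(ii) is trivial.

Assume (ii). For $c2^{-k}\le h<c2^{1-k}$, inequality (1.3) gives
$$C\omega(h)\ge\|Q_{c2^{-k}}f\|_q=h^{s+o(1)} .$$
With (1.1), this proves (i).

Assume (i). Since $0$ is not a concentration point, $\omega^0(u)\asymp\omega(u)=u^{s+o(1)}$ as $u\to0$. For large $k$, let $\Lambda_k$ be the least integer $\Lambda\ge k^2$ for which (2.2) holds with $h=2^{-k-1}$. Then $\Lambda_k=2^{o(k)}$. If $\omega(u)\asymp u^s$, then $\Lambda_k=O(k^2)$.

For large $k$, Theorem 2.6 and (1.3) give a set $E_k\subset[1,2]$ with $|E_k|\le C/k^2$ such that
$$\Lambda_k^{-A}2^{-(k+1)s}\le\|Q_{c2^{-k}}f\|_q\le C\Lambda_k2^{-ks}\qquad\text{for }c\in[1,2]\setminus E_k .$$
For these $c$ we have
$$\big|\log_{c2^{-k}}\|Q_{c2^{-k}}f\|_q-s\big|\le C\,\frac{\log\Lambda_k}k .$$
By the Borel–Cantelli lemma, almost every $c\in[1,2]$ belongs to only finitely many $E_k$. Replacing $c$ by $2c$ merely shifts $k$, so (iii) and (3.1) follow. For the remaining assertion of Theorem 3.1, take $\mathcal E=\bigcup_k2^{-k}E_k$. ∎

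### 5.7. Proofs of Theorem 2.4 and Corollaries 2.5 and 3.2

As in [MJ, Lemma 5.1], independence and the decay of the kernel give
$$\mathbb E\|f_h-P_hf\|_2^2\le\frac1{n(h)}\iint K_h(x,y)^2f(y)\,dx\,dy\le\frac C{h\,n(h)}\le Ch^{2p+1}.$$
Fix $c$ and let $h_k=c2^{-k}$. By Markov's inequality, with probability at least $1-C/k^2$,
$$\big|\,\|f_{h_k/2}-f_{h_k}\|_2-\|Q_{h_k}f\|_2\,\big|\le k\,h_k^{p+1/2}.\tag{5.14}$$
Hence, almost surely, (5.14) holds for all large $k$.

Since $s^*(f)<p+1/2$, the right side is negligible compared with any sequence of the form $h_k^{s^*(f)+o(1)}$. If (2.1) holds, the ratio of the two norms in (5.14) therefore tends to $1$ almost surely. With Proposition 1.2 and Theorems 2.3 and 3.1, this proves Theorem 2.4(b) and Corollary 3.2.

Conversely, suppose that $\hat s(h_k)\to s^*(f)$ in probability. For each $\eta>0$ and all large $k$, the event $|\hat s(h_k)-s^*(f)|<\eta$ intersects the event (5.14). The number $\|Q_{h_k}f\|_2$ is not random, so (2.1) follows. By (ii)$\Rightarrow$(i) and Proposition 1.2, (1.2) holds. This proves Theorem 2.4(a).

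The observations $X_i-b$ have density $f(\cdot+b)$, and translation preserves $s^*(f)$ and (1.2). The origin is a concentration point of $f(\cdot+b)$ exactly when $b$ is one of $f$. Corollary 2.5 now follows from Proposition 2.2 and Fubini's theorem. ∎

### 5.8. Proof of Theorem 4.1

Let $H=\mathbb 1_{(0,\infty)}$. We first hide this jump from a family of grids by a smooth correction.

**Lemma 5.2.** *There is $0<\eta<1$ with the following property. For each of the sets*
$$\Sigma_1=\{0\}\times[1,1+\eta],\qquad\Sigma_2=[1/4,3/4]\times\{1\}$$
*there is $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ such that, for all $(x,t)$ in that set and all $k\in\mathbb Z$,*
$$\int(H+\vartheta)(x+2kt+ty)\,\psi(y)\,dy=0 .$$

*Proof.* Let $(\mathcal Ay)_k=\sum_ia_iy_{2k+i}$. In the notation of Subsection 5.3,
$$\mathcal Ay=a_e(\mathsf T)y^e+a_o(\mathsf T)y^o .$$
The polynomials $a(z)$ and $a(-z)$ have no common zero, so $a_e$ and $a_o$ are coprime. By Bézout's identity, $\mathcal A$ has a linear right inverse on finitely supported sequences.

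The finitely supported sequence $y_n=(-1)^na_{1-n}$ lies in the kernel of $\mathcal A$, because $a(z)a(-z)$ is even. It has $y_0=a_1\ne0$, since all zeros of $a$ are positive.

Put $G_0(x)=x_+^r/r!$. By (5.2), it suffices to find $\Theta\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\mathcal A$ annihilates the sequence $((G_0+\Theta)(x+nt))_n$. We then take $\vartheta=\Theta^{(r)}$.

For $\Sigma_1$, note that $\mathcal A(G_0(n))_n$ is finitely supported. By the preceding remarks there is a finitely supported $y$ with $y_0=0$ and $\mathcal Ay=-\mathcal A(G_0(n))_n$. Choose $\Theta$ with compact support, equal to $0$ on $[-1/4,1/4]$ and to $y_n(x/n)^r$ on $|x-n|\le1/4$ for $n\ne0$. For $t$ close to $1$ and all $n$,
$$(G_0+\Theta)(nt)=t^r(G_0(n)+y_n),$$
as required.

For $\Sigma_2$, let $0<x<1$. The sequence $\mathcal A(G_0(x+n))_n$ is supported in a fixed finite set, and its entries are polynomials in $x$. The right inverse gives a sequence $y(x)$ with the same two properties and $\mathcal Ay(x)=-\mathcal A(G_0(x+n))_n$. Put $\Theta(x+n)=\kappa(x)y_n(x)$, where $\kappa\in C_c^\infty(0,1)$ equals $1$ on $[1/4,3/4]$. ∎

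Fix one of the two sets $\Sigma$ and its function $\vartheta$. Choose $B\ge2$ such that $\vartheta$ is supported in $\{1/B\le|x|\le B\}$. Let $\chi\in C_c^\infty(-2,2)$ be nonnegative and equal to $1$ on $[-1,1]$. For positive numbers $\tau_j$ with $\tau_1<B^{-2}$ and $\tau_{j+1}\le\tau_j^2$, put
$$f=\chi\cdot(\|\vartheta\|_\infty+H)+\sum_{j\ge1}\vartheta(\cdot/\tau_j).$$
The terms of the series have disjoint supports in $[-1,1]$. So $f$ is nonnegative, bounded, compactly supported and smooth off the origin. We suppress the constant factor which makes it a density.

*The modulus.* The first term has modulus $O(h^{1/2})$. The $j$th term of the series has modulus at most $C\tau_j^{1/2}\min(1,(h/\tau_j)^r)$. Summation gives $\omega(h)\le Ch^{1/2}$.

For the lower bound, consider the sets $\{u/2\le|x|\le u\}$ with $u=h$ and with $u=h/(4B^2)$. No single set $\{\tau_j/B\le|x|\le B\tau_j\}$ meets both. Since $\tau_{j+1}/\tau_j\to0$, for small $h$ one of the two meets none of them. On that one, $f=\|\vartheta\|_\infty+H$. By scaling, the $L^2$ distance from $f$ to polynomials of degree $p$ on it is a positive constant times $u^{1/2}$. By (5.1), $\omega(h)\asymp h^{1/2}$.

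*The small levels.* We claim that for $j\ge2$,
$$\|Q_{2t\tau_j}[f(\cdot+b)]\|_2\le C\tau_j\qquad\text{if }(x,t)\in\Sigma\text{ and }b/\tau_j\in x+2t\mathbb Z.\tag{5.15}$$
Put $u=t\tau_j$ and $\Psi_k=u^{-1/2}\psi((\cdot-b)/u-2k)$. By the Riesz basis property, it suffices to bound the $\ell^2$ norm of $(\langle f,\Psi_k\rangle)_k$. Write
$$f=(H+\vartheta)(\cdot/\tau_j)+\varphi_j+\sum_{i>j}\vartheta(\cdot/\tau_i).$$
By Lemma 5.2, the first term contributes nothing. The last term has $L^2$ norm at most $C\tau_{j+1}^{1/2}\le C\tau_j$. The function $\varphi_j$ is smooth, with $\|\varphi_j^{(r)}\|_2\le C\tau_{j-1}^{1/2-r}$. As $\psi=w^{(r)}$, integration by parts bounds its contribution by
$$C\tau_j^r\tau_{j-1}^{1/2-r}\le C\tau_j^{r/2+1/4}\le C\tau_j ,$$
where we used $r\ge2$. This proves (5.15).

It remains to choose the $\tau_j$.

(a) Use $\Sigma_2$ and $b_0=8/3$. For odd $j$, let $\tau_j$ be a power of $1/4$, so that $b_0/\tau_j\equiv2/3\pmod2$. For even $j$, let $\tau_j=b_0/(2l_j+1/2)$ with a large integer $l_j$. The ratio of consecutive numbers of this form tends to $1$, so we can make $\log_2\tau_j$ dense modulo $1$.

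The density $\tilde f=f(\cdot+b_0)$ vanishes near $0$. By (5.15) for odd $j$, it satisfies (4.1) with $b=0$ and $c=1$. By (5.15) for even $j$, there is $C'$ such that each of the sets
$$\bigcup_{k\ge n}\{c\in(1,2):\|Q_{c2^{-k}}\tilde f\|_2<C'2^{-k}\},\qquad n\ge1,$$
is dense in $(1,2)$. These sets are open, because dilations are strongly continuous on $L^2$. Their intersection is residual in $(1,2)$, and (4.1) holds on it and on its dilates by powers of $2$.

(b) Use $\Sigma_1$ and take $2\tau_j=c_j2^{-k_j}$ with large integers $k_j$. Let $c_j$ run periodically through a finite set for which the intervals $[c_j,(1+\eta)c_j]$ cover $[1,2]$. For every $c\in[1,2]$, (5.15) with $b=0$ then applies to infinitely many of the bandwidths $c2^{-k}$.

(c) Use $\Sigma_2$ and $\tau_j=2^{-k_j}$. By Weyl's theorem [KN, Chapter 1, Theorem 4.1], for distinct integers $n_j$ the sequence $n_jb$ is uniformly distributed modulo $1$ for almost every $b$. So for almost every $b$ we have $b/\tau_j\in[1/4,3/4]+2\mathbb Z$ infinitely often, and (5.15) applies.

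In all three cases the smoothness parameter is $1/2<p+1/2$. We saw in Subsection 5.7 that consistency implies (2.1), which is incompatible with (4.1). ∎
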